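# Experimental Design for Causal Effect Identification in Mixed Populations: A Treewidth Characterization

Claude

*Autonomous unpublished manuscript*

## Abstract

In a semi-Markovian model, experiments that are individually too small to identify the mechanism of an outcome remain insufficient when pooled. We study populations that are an unobserved mixture of at most $d$ semi-Markovian models, where pooling does help, and ask how costly the costliest experiment must be. We determine this budget within a factor of four, for every $d\ge2$, every pattern of bidirected edges and all additive costs, provided the outcome may depend directly on all other variables. The upper bound holds without this proviso. The answer is a hitting set quantity that generalizes treewidth. When only the treatments can be manipulated and their confounding graph has treewidth $t$, the number that must be manipulated at once lies between $t+1$ and $(2d-1)(t+1)$, and both bounds are attained. In this case we also give a polynomial-time algorithm whose approximation ratio is polylogarithmic and independent of $d$. No faithfulness, genericity or functional assumption is used.

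## 1 Introduction

Many questions in medicine, genetics and economics concern the joint effect $P(y\mid do(X))$ of a large set of treatments $X$ on an outcome $y$. Under hidden confounding, observation may not determine this effect, and manipulating all of $X$ at once is often out of reach. The practical alternative is to run several experiments, each within a budget.

For semi-Markovian models, identifiability is governed by graphical obstructions called hedges. This holds for observational data (Shpitser and Pearl, 2006) and for arbitrary collections of experiments (Lee et al., 2019; Kivva et al., 2022). Akbari, Etesami and Kiyavash (2022) turned this criterion into a theory of design. When the target is a single c-component, they showed that an optimal design consists of one experiment that hits every hedge. This remains true for any non-decreasing cost of a collection, including the cost of its costliest member. Later work finds that experiment faster (Elahi et al., 2024) or selects experiments to tighten bounds on the effect (Maringgele and Etesami, 2026).

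Real populations often mix a few unrecorded classes, such as disease subtypes, each with its own mechanisms. In the causal graph, the class confounds everything. The hedge criterion then demands a simultaneous intervention on all treatments that are parents of $y$, because it cannot use the fact that the classes are few. We use this fact, while leaving the confounders represented by bidirected edges unrestricted.

Two lines of work are closest to ours. The first recovers joint effects from single-variable experiments by restricting functional forms, for instance to additive Gaussian noise (Saengkyongam and Silva, 2020) or an additive outcome (Kekić et al., 2025). The second treats a latent class as the only hidden variable. Gordon et al. (2023) and Saha et al. (2026) recover such mixtures from observational data under nondegeneracy conditions. Varıcı et al. (2024) determine the intervention sizes needed to find edges by conditional independence tests. Neither line says how large experiments must be when a latent class acts together with ordinary hidden confounders.

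Our contributions are as follows.

- We determine the optimal budget within a factor of four for all graphs in which every other variable is a parent of the outcome (Theorem 1). Costs are arbitrary and additive, and experiments on non-treatments are allowed.
- For every graph, we prove a necessary condition that extends the hedge hitting condition to mixtures (Theorem 2). We also construct identifying designs (Theorem 3).
- In the setting of Theorem 1, we show that experiments on boundedly many treatments suffice exactly when the confounding graph of the treatments has bounded treewidth (Corollary 1).
- For unit-cost treatments, we give a polynomial-time $O(\log^{3/2}|X|)$-approximation algorithm (Theorem 4). We also show that the identification is Lipschitz stable (Proposition 1).

## 2 Terminology & Problem Description

Let $\mathcal G$ be a semi-Markovian graph on a set $V$ of variables with finite domains. A structural causal model (SCM) on $\mathcal G$ has independent exogenous variables, one for each vertex and one for each bidirected edge. Their domains are unrestricted. The SCM is *positive* if every configuration $z$ of $V$ has positive probability. For $W\subseteq V$, write
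$$Q[W](z)=P\big(z_W\mid do(z_{V\setminus W})\big).$$
The experiment on $A\subseteq V$ reveals $Q[V\setminus A]$.

The words *connected* and *component* always refer to the bidirected edges of an induced subgraph, so components are c-components. Connected sets are nonempty. We write $\mathbf{pa}(y)$ for the parents of $y$, and $\mathbf{biD}(W)$ for the vertices outside $W$ with a bidirected edge into $W$. Two sets *touch* if they intersect or are joined by a bidirected edge.

In a positive SCM we have $Q[W]\ge Q[V]>0$. Moreover (Tian and Pearl, 2002),
$$Q[W\cup W']=Q[W]\,Q[W']\qquad\text{whenever $W$ and $W'$ do not touch.}\tag{1}$$

**Definition 1 ($d$-class model).** A $d$-class model on $\mathcal G$ consists of at most $d$ positive SCMs on $\mathcal G$ with common domains, together with a probability vector $\pi$ over them. The class is never observed, so $Q[W]=\sum_u\pi_uQ_u[W]$.

### 2.1 Problem Description

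Fix a set $X$ of $m\geq1$ treatments, an outcome $y\notin X$, and costs $\mathbf C:V\to[0,\infty]$. The cost of an experiment is $\mathbf C(A)=\sum_{v\in A}\mathbf C(v)$. Variables of finite cost are *manipulable*. Observation is free, so every collection of experiments is taken to contain $\emptyset$.

A collection $\mathbf A$ *identifies* a quantity if any two $d$-class models that agree on $Q[V\setminus A]$ for all $A\in\mathbf A$ also agree on that quantity. We study the optimal budget
$$\mathrm{OPT}_d=\min\Big\{\max_{A\in\mathbf A}\mathbf C(A)\ :\ \mathbf A\text{ identifies }P(y\mid do(X))\Big\}.$$

Our upper and lower bounds match under the following assumption.

**Assumption 1 (No exclusion restriction on the outcome).** $\mathbf{pa}(y)=V\setminus\{y\}$.

The assumption says that no direct effect on $y$ has been ruled out. All other directed edges and all bidirected edges are arbitrary. In particular, covariates may be interleaved with treatments.

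## 3 Minimum Hitting Set Formulation

The *packing number* of a family of connected sets is the largest number of members that are pairwise non-touching. A family with packing number at most one is a *bramble*. A family is *rooted* if every member intersects $X$. Its *order* is the minimum cost of a set that hits every member.

**Definition 2.** For $r\ge1$, let

- $\tau_r$ be the largest order of a rooted family of connected sets with packing number at most $r$;
- $\varphi_r$ be the largest value of $\mathbf C(\mathbf{biD}(K))$, where $K$ is a union of at most $r$ components of $V\setminus X$.

For $d\geq 2$, put $\Lambda_d=\max\{\tau_{2d-2},\varphi_{2d-2}\}$.

Our main result follows. All proofs are in Appendix A.

**Theorem 1.** *Let $d\ge2$. For every graph, $\mathrm{OPT}_d\le4\Lambda_d$. Under Assumption 1,*
$$\Lambda_d\ \le\ \mathrm{OPT}_d\ \le\ 4\Lambda_d.$$
*If only treatments are manipulable, then $\Lambda_d=\tau_{2d-2}$ and the constant $4$ improves to $5/2$.*

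The proof has three parts: a necessary condition, a sufficient condition, and a duality between them.

### 3.1 A Necessary Condition

**Definition 3 (Core).** A *core* is a connected set $K$ such that every vertex of $K\setminus\{y\}$ has a child in $K\cup\{y\}$.

The cores that properly contain $\{y\}$ are exactly the hedges for $Q[\{y\}]$ in the sense of Akbari et al. (2022). If a core $K$ avoids $y$, then $K\cup\{y\}$ becomes a hedge once the class is counted as a confounder. Under Assumption 1, every connected set is a core.

**Lemma 1.** *Let $h(W)=\sum_{K\subseteq W}c_K$, where $K$ ranges over cores and the $c_K$ are integers. Suppose that $h$ takes values in $\{b-2d+1,\dots,b\}$, that $h(V\setminus X)=b$, and that $h(W)=b$ only if $y\in W$. Then there are two $d$-class models with binary observed variables that agree on $Q[W]$ whenever $h(W)<b$ but disagree on $P(y\mid do(X))$.*

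The construction uses parity gadgets as in Shpitser and Pearl (2006), small perturbations of a product distribution as in Evans (2018), and classical moment matching (see Rabani et al., 2014). We apply it to functions $h$ that count components.

**Theorem 2.** *Let $d\ge1$, and let $\mathbf A$ identify $P(y\mid do(X))$.*

*(a) Let $\mathbf F$ be a rooted family of cores whose members avoiding $y$ have packing number at most $2d-2$. Then a single experiment in $\mathbf A$ hits every member of $\mathbf F$.*

*(b) Under Assumption 1, if $K$ is a union of at most $2d-2$ components of $V\setminus X$, then some experiment in $\mathbf A$ contains $\mathbf{biD}(K)$.*

For $d=1$ and $X=V\setminus\{y\}$, part (a) is the known requirement that one experiment hit all hedges. Each further class raises the permitted packing number by two.

### 3.2 A Sufficient Condition

**Definition 4 (Sweep).** A *sweep* of $U\subseteq V$ is a sequence $\sigma=(v_1,\dots,v_\ell)$ of distinct vertices of $U$, possibly empty. Let $T_i$ be the component of $U\setminus\{v_1,\dots,v_{i-1}\}$ that contains $v_i$. Let
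$$N_i=\mathbf{biD}(T_i)\cap U\subseteq\{v_1,\dots,v_{i-1}\}.$$
The sets $N_i\cup\{v_i\}$ are the *bags* of $\sigma$. Its *width* is the largest cost of a bag, or zero if $\ell=0$.

We also write $\sigma$ for the set of its vertices. Passing to a prefix does not increase the width. Neither does restricting $\sigma$ to a subset of $U$, since this only shrinks the sets $T_i$ and $N_i$.

**Algorithm 1.** $\mathrm{Design}(U,\sigma,D)$

1. Set $\mathbf A\leftarrow\{\emptyset\}$. If $D=1$, return $\mathbf A$.
2. For $i=1,\dots,\ell$:
   - Let $U_i=U\setminus(T_i\cup N_i)$, and let $\sigma_i$ be $(v_1,\dots,v_{i-1})$ restricted to $U_i$.
   - For each $A\in\mathrm{Design}(U_i,\sigma_i,D-1)$, add $N_i\cup A$ and $N_i\cup\{v_i\}\cup A$ to $\mathbf A$.
3. Return $\mathbf A$.

By induction on $D$, the output has at most $(2\ell+1)^{D-1}$ members. Each costs at most $D-1$ times the width of $\sigma$.

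Call a positive set function *multiplicative* if it satisfies (1). A set function has *rank at most $D$* if it is a real linear combination of $D$ multiplicative functions. At a fixed configuration, the difference between two $d$-class models has rank at most $2d$.

**Lemma 2.** *Let $F=\sum_{u=1}^Dw_uq_u$, where each $q_u$ is multiplicative on the subsets of $U$. Let $\sigma$ be a sweep of $U$ of length $\ell$. Choose $R\ge1$ such that $q_u(W\setminus\{v\})\le Rq_u(W)$ for all $u$, all $W\subseteq U$ and all $v\in W\cap\sigma$. Then*
$$|F(U\setminus\sigma)|\le R^\ell(2\ell+1)^{D-1}\max_{A\in\mathrm{Design}(U,\sigma,D)}|F(U\setminus A)|.$$

Such an $R$ always exists, so $F(U\setminus\sigma)$ vanishes whenever the values on the right do. For graphs without bidirected edges, this vanishing statement is essentially a known fact about Hadamard products (Chen and Moitra, 2019; Gordon and Schulman, 2021). The new point is that one bag suffices to cancel one term, however large the component $T_i$ is.

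**Theorem 3.** *Let $H\subseteq V$, and let $\sigma$ be a sweep of $V\setminus H$ of width $\theta$ with $X\subseteq H\cup\sigma$. Then $Q[V\setminus X]$, and hence $P(y\mid do(X))$, is identified by experiments that each cost at most*
$$\mathbf C(H)+(2d-1)\theta+\varphi_{2d-1}.$$
*If $H\cup\sigma=X$, the last term can be dropped, and it suffices to use*
$$\mathbf A_{H,\sigma}=\{H\cup A:A\in\mathrm{Design}(V\setminus H,\sigma,2d)\}.$$

**Remark 1.** The proof uses only positivity and (1). The directed edges may therefore be unknown, and may even differ between classes. The classes themselves need not be identifiable.

### 3.3 Duality

The next lemma is a rooted and weighted form of the treewidth duality theorem of Seymour and Thomas (1993). Our proof adapts that of Mazoit (2013).

**Lemma 3.** *Let $U\subseteq V$ and $0\le\theta<\infty$. If every rooted bramble of subsets of $U$ has order at most $\theta$, then some sweep of $U$ of width at most $\theta$ contains $X\cap U$.*

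Using Lemma 3 directly in Theorem 3 would leave a gap of order $d$ between our bounds. A packing argument in the style of Robertson and Seymour (1986) removes this gap.

**Lemma 4.** *If $\tau_r<\infty$, there are a set $H$ with $\mathbf C(H)\le\tau_r$ and a sweep $\sigma$ of $V\setminus H$ of width at most $\tau_r/r$ such that $X\subseteq H\cup\sigma$.*

## 4 Unit-cost Treatments

In this section, treatments have cost one and no other variable is manipulable. Thus $\mathrm{OPT}_d$ is the number of treatments that must be manipulated at once. The *confounding graph* $\Gamma$ has vertex set $X$. Two treatments are adjacent in $\Gamma$ if they are joined by a bidirected path with no treatment in its interior.

### 4.1 Treewidth

**Corollary 1.** *Let $d\ge2$, let Assumption 1 hold, and let $t$ be the treewidth of $\Gamma$. Then*
$$t+1\ \le\ \mathrm{OPT}_d\ \le\ (2d-1)(t+1).$$
*For every $d\ge 2$ and $t\geq 0$, each bound is attained by some graph.*

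Hence, for a family of graphs and a fixed $d\ge2$, experiments of bounded size suffice if and only if the treewidth is bounded. The dependence on $d$ varies with the graph.

**Corollary 2.** *For $d\geq2$ and under Assumption 1, the optimal budget is as follows.*

| Confounding graph on $m$ treatments | $\mathrm{OPT}_d$ |
|---|---|
| Forest | $\Theta(\min\{m,d\})$ |
| Square grid | $\Theta(\min\{m,\sqrt{dm}\})$ |
| Bounded-degree expander | $\Theta(m)$ |

For comparison, suppose that $V=X\cup\{y\}$ and $y$ has no bidirected edge. The hedge criterion then does not distinguish the three rows. It asks for no intervention if the class is ignored, and for an intervention on all $m$ treatments if the class is treated as an unrestricted confounder.

### 4.2 Approximation Algorithm

Feige et al. (2008) give a polynomial-time algorithm that finds a tree decomposition of width $O(t\sqrt{\log t})$ in a graph of treewidth $t\ge2$. We use it to compute the decompositions below.

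**Algorithm 2.** For each threshold $k=0,\dots,m$:

1. Set $H\leftarrow\emptyset$.
2. Decompose each new component of $\Gamma-H$. Call a component *wide* if its decomposition has a bag with more than $k$ vertices.
3. From each wide component, add to $H$ a bag whose removal leaves pieces of at most half the size of that component. Repeat steps 2 and 3 until no component is wide.
4. Root the final decompositions, and let $\sigma$ list $X\setminus H$ by the depth of each vertex's topmost bag.

Return the pair $(H,\sigma)$ that minimizes $|H|+(2d-1)\cdot\mathrm{width}(\sigma)$.

**Theorem 4.** *For $d,m\ge2$, Algorithm 2 runs in polynomial time, and $\mathbf A_{H,\sigma}$ identifies $P(y\mid do(X))$ with budget $O(\log^{3/2}m)\cdot\Lambda_d$. Under Assumption 1, this is an $O(\log^{3/2}m)$-approximation of $\mathrm{OPT}_d$. The implied constant does not depend on $d$.*

The output is a succinct description of the design. The design itself has at most $(2m+1)^{2d-1}$ experiments, besides observation.

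### 4.3 Stability

**Proposition 1.** *Let $H\cup\sigma=X$ and $0<\alpha\le 1$. Suppose that every class of the models $M$ and $M'$ satisfies $Q_u[W]\ge\alpha Q_u[W\setminus\{v\}]$ for all $W$ and all treatments $v\in W$. Then, at every configuration,*
$$\big|Q^M[V\setminus X]-Q^{M'}[V\setminus X]\big|\le\alpha^{-m}(2m+1)^{2d-1}\max_{A\in\mathbf A_{H,\sigma}}\big|Q^M[V\setminus A]-Q^{M'}[V\setminus A]\big|.$$

The hypothesis holds if each treatment takes each value with probability at least $\alpha$, given its parents, its confounders and the class. The factor $\alpha^{-m}$ is the usual inverse-probability factor, which appears even without confounding. For a fixed graph, any such model that fits the experiments up to sampling error therefore estimates the effect at the parametric rate. No separation between the classes is needed.

## 5 Concluding Remarks

We determined, up to an absolute constant, the budget needed to identify a joint effect in a mixture of semi-Markovian models. It is governed by families of connected sets with bounded packing number, and thus by treewidth.

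Two questions remain open. The first is whether $\mathrm{OPT}_d$ has an exact min–max formula. The second concerns graphs that violate Assumption 1. Theorems 2(a) and 3 apply to them, but the resulting bounds need not match.

## Appendix A. Proofs

The proofs follow the order of the text, except that Theorem 1 is proved after its ingredients.

### A.1 Results of Section 3

**Proof of Lemma 1.** All observed variables take values $\pm1$. Write $z^S=\prod_{v\in S}z_v$ and $P=\mathbf{pa}(y)\cup\{y\}$. We first build one SCM for each $\lambda$ near $1$, and then mix these SCMs.

*Coefficients.* Define $\mu_S$ by $\lambda^{h(W)}=\sum_{S\subseteq W}\mu_S$. Expand
$$\lambda^{h(W)}=\prod_{K\subseteq W}\big(1+(\lambda^{c_K}-1)\big).$$
This shows that $\mu_S$ is the sum of $\prod_K(\lambda^{c_K}-1)$ over all sets of cores with union $S$. Hence $\mu_S$ factors over the components of $S$, and it vanishes unless $S$ is a union of cores. For $S\ne\emptyset$, it tends to $0$ as $\lambda\to1$.

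Define numbers $\kappa_K$ for cores $K$, by induction on size, so that
$$\mu_S=\sum_{\substack{\text{partitions }\Pi\text{ of }S\\ \text{into cores}}}\ \prod_{K\in\Pi}\kappa_K\tag{2}$$
holds whenever $S$ is a core. A connected union of cores is a core, so both sides of (2) vanish on all other connected sets. Both sides also factor over components. Therefore (2) holds for every $S$. By induction, $\kappa_K\to0$ as $\lambda\to1$.

*Mechanisms.* For each core $K$, make the following choices.

- Choose numbers $a_{v,K}=\pm|\kappa_K|^{1/|K|}$, for $v\in K$, with product $\kappa_K$.
- Choose a bidirected spanning tree of $K$. Give each tree edge a fresh uniform random sign, carried by the exogenous variable of that edge. Let $\varepsilon_{v,K}$ be the product of these signs over the tree edges at $v$.
- Let each vertex of $K\setminus P$ select one of its children in $K$. This child is not $y$. Let $E_{v,K}$ be the set of vertices that selected $v$.

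Let $v$ take the value $z_v$ with conditional probability $(1+z_vg_v)/2$, where
$$g_v=\sum_{K\ni v}a_{v,K}\,\varepsilon_{v,K}\,z^{E_{v,K}}.$$
The one exception is that we set $g_y=0$ unless all parents of $y$ equal $+1$. For $\lambda$ near $1$ we have $|g_v|<1$, so this is a positive SCM on $\mathcal G$. It satisfies
$$Q_\lambda[W](z)=2^{-|W|}\sum_{S\subseteq W}z^S\,\mathbb E\prod_{v\in S}g_v.$$

Each term in the expansion of $\prod_{v\in S}g_v$ assigns a core to every $v\in S$. Suppose a core is assigned to some but not all of its vertices. Then one of its tree edges has exactly one such endpoint, so the term has mean zero.

The remaining terms correspond to partitions of $S$ into cores. In them, every sign that appears is squared, and the sets $E_{v,K}$ partition $S\setminus P$. By (2),
$$Q_\lambda[W](z)=2^{-|W|}\sum_{S\subseteq W}\mu_S\,z^{S\cap P},\tag{3}$$
where the terms with $y\in S$ are omitted unless all parents of $y$ equal $+1$.

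*Mixing.* Take $\lambda_1<\dots<\lambda_{2d}$ near $1$, and put
$$w_u=\lambda_u^{-(b-2d+1)}\Big/\prod_{u'\ne u}(\lambda_u-\lambda_{u'}).$$
By Lagrange interpolation, $\sum_uw_u\lambda_u^j=\mathbf 1[j=b]$ for $b-2d+1\le j\le b$. Since $h(\emptyset)=0<b$, the weights sum to zero. Their signs alternate, so $d$ are positive and $d$ are negative.

Let $Z$ be the sum of the positive weights. Let $M$ mix the SCMs with $w_u>0$, and let $M'$ mix the others, in both cases with probabilities $|w_u|/Z$.

The numbers $\bar\mu_S=\sum_uw_u\mu_S(\lambda_u)$ satisfy $\sum_{S\subseteq W}\bar\mu_S=\mathbf 1[h(W)=b]$. The right side is zero when $y\notin W$, so $\bar\mu_S=0$ when $y\notin S$. Hence (3) gives
$$Q^M[W](z)-Q^{M'}[W](z)=\frac{z_y}{2^{|W|}Z}\cdot\mathbf 1[z_v=+1\text{ for all }v\in\mathbf{pa}(y)]\cdot\mathbf 1[h(W)=b].$$
This vanishes when $h(W)<b$. Now take $W=V\setminus X$, set $y$ and all treatments to $+1$, and sum over the other variables. The sum is positive, so the two models disagree on $P(y\mid do(X))$. ∎

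**Proof of Theorem 2.** (a) Let $n(W)$ be the number of components of the union of those members of $\mathbf F$ that lie in $W$. By Möbius inversion, $n(W)=\sum_{S\subseteq W}c_S$, where
$$c_S=\sum_{W\subseteq S}(-1)^{|S\setminus W|}n(W).$$

If $S$ splits into nonempty non-touching sets $S_1$ and $S_2$, then $n(W)=n(W\cap S_1)+n(W\cap S_2)$ for $W\subseteq S$, so $c_S=0$. If some $v\in S$ belongs to no member contained in $S$, then $n(W)$ does not depend on whether $v\in W$, for $W\subseteq S$. Again $c_S=0$. Thus $c$ is supported on connected unions of members, and these are cores.

The set $\{y\}$ is also a core, so $h(W)=\mathbf 1[y\in W]-n(W)$ has the form required by Lemma 1. At most $2d-2$ of the components counted by $n(W)$ avoid $y$, because they contain pairwise non-touching members that avoid $y$. At most one contains $y$, and only if $y\in W$. Therefore $2-2d\le h\le1$.

Moreover, $h(W)=1$ exactly when $y\in W$ and $W$ contains no member of $\mathbf F$. This holds for $W=V\setminus X$, since $\mathbf F$ is rooted. By Lemma 1 with $b=1$, some $A\in\mathbf A$ has $h(V\setminus A)=1$. This $A$ hits every member.

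(b) Let $K_1,\dots,K_j$ be the components that form $K$, and put
$$h(W)=\mathbf 1[y\in W]+\sum_{i=1}^j\mathbf 1[K_i\text{ is a component of }W].$$
The $i$-th indicator in the sum equals $\sum_{N\subseteq\mathbf{biD}(K_i)}(-1)^{|N|}\mathbf 1[K_i\cup N\subseteq W]$. Each set $K_i\cup N$ is connected, and hence a core. As $j\le2d-2$, Lemma 1 applies with $b=j+1$. So some $A\in\mathbf A$ makes every $K_i$ a component of $V\setminus A$, which implies $\mathbf{biD}(K)\subseteq A$. ∎

**Proof of Lemma 2.** We use induction on $D$. Let $\delta$ be the maximum in the statement. Put
$$W_i=U\setminus\{v_1,\dots,v_i\},\qquad \rho_i=\frac{q_1(T_i\setminus\{v_i\})}{q_1(T_i)}\in(0,R].$$
For $W\subseteq U_i$, define
$$F_i(W)=F\big(W\cup (T_i\setminus\{v_i\})\big)-\rho_iF(W\cup T_i).$$
Since $W$ does not touch $T_i$,
$$F_i(W)=\sum_uw_u\big(q_u(T_i\setminus\{v_i\})-\rho_iq_u(T_i)\big)\,q_u(W).$$
The term $u=1$ vanishes by the choice of $\rho_i$. Also $U_i\setminus\sigma_i=W_{i-1}\setminus T_i$, so
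$$F(W_i)=\rho_iF(W_{i-1})+F_i(U_i\setminus\sigma_i).\tag{4}$$
Note that $|F(W_0)|\le\delta$, because the design contains $\emptyset$. If $D=1$, then $F_i=0$, and (4) proves the claim.

Let $D>1$. For $A\in\mathrm{Design}(U_i,\sigma_i,D-1)$,
$$F_i(U_i\setminus A)=F\big(U\setminus(N_i\cup\{v_i\}\cup A)\big)-\rho_iF\big(U\setminus(N_i\cup A)\big),$$
which has absolute value at most $2R\delta$. The sweep $\sigma_i$ has length at most $i-1$. The induction hypothesis therefore gives
$$|F_i(U_i\setminus\sigma_i)|\le2R^i(2\ell+1)^{D-2}\delta.$$
Dividing (4) by $R^i$ and iterating over $i$, we obtain
$$R^{-\ell}|F(W_\ell)|\le\delta+2\ell(2\ell+1)^{D-2}\delta\le(2\ell+1)^{D-1}\delta.\qquad∎$$

**Proof of Theorem 3.** Take two $d$-class models and a configuration $z$. The function $F(W)=Q^M[W](z)-Q^{M'}[W](z)$ has rank at most $2d$. We must show that $F(V\setminus X)=0$ if the models agree on the chosen experiments. When $H\cup\sigma=X$, this follows from Lemma 2 with $U=V\setminus H$.

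In general, let $I=H\cup\sigma$, and let $K_1,\dots,K_s$ be the components of $V\setminus X$. For $J\subseteq[s]$, put
$$K_J=\bigcup_{i\in J}K_i,\qquad U_J=V\setminus\big(K_J\cup\mathbf{biD}(K_J)\cup H\big),\qquad f(J)=F\big(K_J\cup(V\setminus I)\big).$$
Let $\sigma_J$ be the restriction of $\sigma$ to $U_J$. We use the experiments
$$\mathbf{biD}(K_J)\cup(H\setminus K_J)\cup A,\qquad |J|\le2d-1,\quad A\in\mathrm{Design}(U_J,\sigma_J,2d).$$
Each satisfies the stated cost bound, and its complement is $K_J\cup(U_J\setminus A)$.

The function $W\mapsto F(K_J\cup W)$ has rank at most $2d$ on the subsets of $U_J$. Since $\mathbf{biD}(K_J)\subseteq X\subseteq I$, we have $U_J\setminus\sigma_J=V\setminus(K_J\cup I)$. Lemma 2 therefore gives $f(J)=0$ for $|J|\le2d-1$.

Every multiplicative function $q$ satisfies
$$q\big(K_J\cup(V\setminus I)\big)=q(V\setminus X)\prod_{i\notin J}\frac{q(K_i\setminus I)}{q(K_i)}.$$
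Hence $W\mapsto f([s]\setminus W)$ has rank at most $2d$ on the edgeless graph with vertex set $[s]$. Apply Lemma 2 to this function with the sweep $(1,\dots,s)$. The resulting design contains only sets of size at most $2d-1$, on which $f$ vanishes. We conclude that $F(V\setminus X)=f([s])=0$. ∎

**Proof of Lemma 3.** We work in the subgraph induced on $U$ and write $N(\cdot)$ for $\mathbf{biD}(\cdot)\cap U$. Call a sweep *narrow* if its width is at most $\theta$. The *leftovers* of a sweep $\sigma$ are the components of $U\setminus\sigma$.

*Claim.* If $K$ is a leftover of a narrow sweep $\sigma$, then $\mathbf C(N(K))\le\theta$, and $\sigma$ can be reordered into a narrow sweep that begins with $N(K)$.

To prove the claim, form a graph $\Sigma$ on $\sigma$ by joining each $v_i$ to $N_i$. Suppose $a<b$, and $v_a$ and $v_b$ are joined by a bidirected path whose interior avoids $v_1,\dots,v_b$. Then $v_a\in N_b$. It follows that every $N_i$ is a clique of $\Sigma$, and so is $N(K)$. Hence $\Sigma$ is chordal. Every clique lies in the bag of its last vertex, so it costs at most $\theta$.

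Maximum cardinality search orders a chordal graph so that the earlier neighbours of each vertex form a clique (Tarjan and Yannakakis, 1984). It repeatedly selects any vertex with the most already selected neighbours, so it may begin with the clique $N(K)$. Reorder $\sigma$ in this way.

If $u\neq v$ lies in the new bag of $v$, then $\Sigma$ has a path from $u$ to $v$ whose interior vertices all come after $v$. A shortest such path has no interior vertex, since otherwise the two path neighbours of its latest interior vertex would be adjacent. Thus each new bag is a clique of $\Sigma$. This proves the claim.

Now suppose that no narrow sweep contains $X\cap U$. Consider rooted families $\mathbf B$ of connected sets with two properties:

1. $\mathbf B$ is closed under taking connected supersets.
2. $\mathbf B$ contains a leftover of every narrow sweep.

The family of all connected sets that intersect $X$ has both. Choose $\mathbf B$ inclusion-minimal with these properties.

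A set of cost at most $\theta$, in any order, is a narrow sweep, so it misses a member of $\mathbf B$. By hypothesis, $\mathbf B$ is then not a bramble. Choose non-touching members $K_1$ and $K_2$, each inclusion-minimal in $\mathbf B$.

The family $\mathbf B\setminus\{K_j\}$ has property 1, so it lacks property 2. Hence some narrow sweep $\sigma^j$ has $K_j$ as its only leftover in $\mathbf B$. By the claim, we may assume that $\sigma^j$ begins with $N(K_j)$.

Consider the partitions $U=L_1\sqcup Z\sqcup L_2$ with $K_j\subseteq L_j$ and no bidirected edge between $L_1$ and $L_2$. Choose one that minimizes $\mathbf C(Z)$. The choice $L_1=K_1$, $Z=N(K_1)$ shows that $\mathbf C(Z)\le\theta$. Form a new sweep by listing $Z$, then $\sigma^1$ restricted to $L_2$, and then $\sigma^2$ restricted to $L_1$.

We show that this sweep is narrow. The bags of the vertices of $Z$ lie in $Z$. Next take $v\in\sigma^1\cap L_2$. Let $T$ be its component at its step in $\sigma^1$, and let $T'$ be its component at its step in the new sweep. Then $T'\subseteq T\cap L_2$. A neighbour of $T'$ either lies in $Z$, or lies in $L_2$ and precedes $v$ in $\sigma^1$. Therefore
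$$N(T')\subseteq\big(N(T)\setminus L_1\big)\cup(Z\cap T).\tag{5}$$

Since $v\in L_2$, we have $v\notin N(K_1)$, so $v$ comes after $N(K_1)$ in $\sigma^1$. Hence $T\cup N(T)$ is disjoint from $K_1$. It follows that
$$L_1\setminus\big(T\cup N(T)\big),\qquad (Z\setminus T)\cup\big(N(T)\cap L_1\big),\qquad L_2\cup T$$
is another admissible partition. The minimality of $\mathbf C(Z)$ gives $\mathbf C(Z\cap T)\le\mathbf C(N(T)\cap L_1)$. With (5), this yields $\mathbf C(N(T'))\le\mathbf C(N(T))$. The vertices of $\sigma^2\cap L_1$ are handled symmetrically, so the new sweep is narrow.

Each of its leftovers lies in $L_1$ or in $L_2$. A leftover in $L_2$ is contained in a leftover of $\sigma^1$ other than $K_1$. By property 1, it is not in $\mathbf B$. The same argument applies to leftovers in $L_1$. This contradicts property 2. ∎

**Proof of Lemma 4.** Call a connected set *heavy* if it contains all members of some rooted bramble of order greater than $\tau_r/r$. Every heavy set intersects $X$.

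No $r$ heavy sets are pairwise disjoint. Otherwise, the union of their $r$ brambles would be a rooted family with packing number at most $r$ and order greater than $\tau_r$. The family of heavy sets therefore has packing number less than $r$. By the definition of $\tau_r$, some set $H$ of cost at most $\tau_r$ hits all heavy sets.

A nonempty bramble in $V\setminus H$ lies within one component of $V\setminus H$, and that component is not heavy. Lemma 3 applies with $U=V\setminus H$ and $\theta=\tau_r/r$. ∎

**Proof of Theorem 1.** Put $r=2d-2\ge2$. Under Assumption 1, every connected set is a core. Parts (a) and (b) of Theorem 2 then give $\mathrm{OPT}_d\ge\tau_r$ and $\mathrm{OPT}_d\ge\varphi_r$.

For the upper bound, we may assume that $\Lambda_d<\infty$. Given $r+1$ components of $V\setminus X$, consider the $r+1$ unions obtained by omitting one of them. Each neighbour of the full union is a neighbour of at least $r$ of these unions. Hence $\varphi_{r+1}\le\frac{r+1}{r}\varphi_r$. Lemma 4 and Theorem 3 now give
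$$\mathrm{OPT}_d\le\tau_r+\frac{r+1}{r}\tau_r+\frac{r+1}{r}\varphi_r\le4\Lambda_d.$$

Suppose that only treatments are manipulable. The vertices of $H$ and $\sigma$ have finite cost, so $H\cup\sigma=X$. The last term then drops, which gives the constant $5/2$.

Finally, given at most $r$ components $K_i$ of $V\setminus X$, consider the sets $K_i\cup\{v\}$ with $v\in\mathbf{biD}(K_i)$. They form a rooted family with packing number at most $r$. Every hitting set of finite cost contains each $\mathbf{biD}(K_i)$. Thus $\varphi_r\le\tau_r$. ∎

### A.2 Results of Section 4

We first note that $\tau_r$ can be computed in $\Gamma$. Map a connected set $K$ of $\mathcal G$ that intersects $X$ to $K\cap X$. Conversely, map a connected set of $\Gamma$ to its union with all adjacent components of $V\setminus X$. Both maps send connected sets to connected sets and touching pairs to touching pairs. Both preserve the intersection with $X$. So neither map increases the packing number or changes the order of a family.

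By Seymour and Thomas (1993), the largest order of a bramble in a graph is its treewidth plus one. Hence $\tau_1=t+1$. Taking a union of brambles also gives
$$\sum_{i=1}^j\big(\mathrm{tw}(\Gamma_i)+1\big)\le\tau_r\tag{6}$$
for any $j\le r$ vertex-disjoint subgraphs $\Gamma_1,\dots,\Gamma_j$ of $\Gamma$.

**Proof of Corollary 1.** Theorem 1 gives $\mathrm{OPT}_d\ge\tau_1=t+1$. Lemma 3 and Theorem 3 with $H=\emptyset$ give the upper bound.

If $\Gamma$ is a clique on $t+1$ vertices, the experiment on $X$ attains the lower bound. For the upper bound, let $V=X\cup\{y\}$, where $X$ consists of $2d-1$ groups of size $t+1$. Join each vertex of the first group to $y$ by a bidirected edge, and make each other group a bidirected clique. Then $\Gamma$ has treewidth $t$.

Apply Theorem 2(a) to the sets $\{y,v\}$ for $v$ in the first group and $\{v\}$ for $v$ in the other groups. Some experiment must hit all of them. Since $y$ is not manipulable, that experiment contains $X$. ∎

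**Proof of Corollary 2.** Put $r=2d-2$. The experiment on $X$ shows that $\mathrm{OPT}_d\le m$.

For forests, (6) applied to single vertices gives $\tau_r\ge\min\{m,r\}$, and Corollary 1 gives $\mathrm{OPT}_d\le4d-2$. Bounded-degree expanders have treewidth $\Omega(m)$, so Corollary 1 settles that case too.

For the $k\times k$ grid, put $s=\min\{k,\lfloor\sqrt r\rfloor\}$. The grid contains $s^2$ disjoint subgrids of side $\lfloor k/s\rfloor$, so (6) gives $\tau_r\ge sk/2$. If $s=k$, this matches the bound $m$ up to a constant.

Otherwise, let $H$ consist of at most $s$ rows and $s$ columns whose removal leaves rectangles with sides at most $k/s$. Sweeping each rectangle row by row gives width $O(k/s)$. Theorem 3 then gives a budget of $O(sk+rk/s)=O(\sqrt{dm})$. ∎

**Proof of Theorem 4.** Put $r=2d-2$. There is $a=O(\sqrt{\log m})$ such that the decomposition computed for any subgraph $\Gamma'$ has bags of size at most $a(\mathrm{tw}(\Gamma')+1)$.

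Every tree decomposition has a bag of the kind required in step 3. Wide components at least halve in each round, so there are at most $1+\log_2m$ rounds. The running time is therefore polynomial.

In step 4, the sweep bag of a vertex is contained in its topmost decomposition bag. This is the standard conversion of a tree decomposition into an elimination ordering. Thus $\sigma$ has width at most $k$. Since $H\cup\sigma=X$, the collection $\mathbf A_{H,\sigma}$ identifies the effect by Theorem 3.

Consider the threshold $k=\min\{m,\lfloor a\tau_r/r\rfloor\}$. Every wide component $\Gamma'$ then has $\mathrm{tw}(\Gamma')+1>\tau_r/r$. By (6), each round has fewer than $r$ wide components, and their values of $\mathrm{tw}(\Gamma')+1$ sum to at most $\tau_r$. So each round adds at most $a\tau_r$ vertices to $H$. The budget is at most
$$a\tau_r(1+\log_2m)+\frac{r+1}{r}\,a\tau_r=O(\log^{3/2}m)\cdot\Lambda_d.$$
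Under Assumption 1, Theorem 1 gives $\Lambda_d\le\mathrm{OPT}_d$. ∎

**Proof of Proposition 1.** Apply Lemma 2 to the difference of the two models, with $U=V\setminus H$, $D=2d$, $R=1/\alpha$ and $\ell\le m$. ∎
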